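\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{stability}{Stability Theorem}
\newtheorem*{averaging}{The $\delta$-averaging rule}
\newtheorem*{fewest}{The fewest-losses rule}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\e}{\varepsilon}
\newcommand{\Win}{\textsc{win}}
\newcommand{\Loss}{\textsc{loss}}

\begin{document}

\begin{abstract}
A player who learns by valuation rates each move by the payoffs that
followed it. Jehiel and Samet showed that in a game tree this secures
approximately her maxmin payoff, and suggested grouping nodes in
large games. We examine the mildest grouping, in which nodes are
identified only when they are the same position reached in different
ways. Their averaging rule then fails completely. When there are also
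moves of nature, so does every rule that plays each position on the
basis of the moves and payoffs recorded there. We determine the
extent of the failure. Suppose the player moves at most $d$ times in
a play, has at most $k$ moves each time ($k\ge3$), and has a strategy
that loses with probability at most $\ell$. The least long-run
frequency of losses that such a rule can guarantee is $\ell^{1/d}$,
up to factors that depend only on $d$ and $k$. In a tree it is $\ell$.
\end{abstract}

\title{The price of transpositions in learning by valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A player who learns a game from experience can judge a move in two
ways. She can wait until the play is over and credit the move with
her payoff. Or she can credit it with her current estimate of the
position to which it led. In artificial intelligence these are known
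as Monte Carlo learning and bootstrapping (see \cite{sb}). The first
asks less of the player, since nothing that she learns in one
position has to be communicated to another.

\cite{js} showed that in a game tree the first way suffices. Their
player keeps a \emph{valuation} of her moves, which assigns to each
move the average payoff in the rounds in which she made it. Except
for occasional experiments she chooses a move of highest valuation.
Whatever the others do, her long-run payoff is then almost surely no
less than her maxmin payoff, up to a small error. The authors note
that a large tree has too many nodes for this to be practical, and
propose that similar nodes share their valuations.

We ask how much of their guarantee survives such sharing. We allow
only the kind that seems beyond objection: two nodes are identified
when they are the very same position, reached by different sequences
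of moves. Chess players call this a \emph{transposition}. Such nodes
have identical subgames, so a player who knew the game would lose
nothing by treating them alike. Nevertheless, a single transposition
can bring the averaging player down from almost the highest payoff to
almost the lowest (Example~\ref{ex}).

One may hope that averaging is at fault. We therefore consider all
\emph{local rules}, by which the choice at a position is an arbitrary
function of the moves made there in the past and the payoffs that
followed. We study win-lose games, and we allow moves of nature. In
these games neither moves of nature alone nor transpositions alone
prevent a local rule from securing the maxmin payoff. Together they
do.

\begin{quote}
For every local rule and every $\e>0$ there is a game which the
player can win with probability $1-\e$, and in which the opponent can
hold her to a fraction $\e$ of the rounds. This remains true if the
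rule may also consult a calendar.
\end{quote}

The games used for this result offer the player very many moves. Our
main result finds what local rules can achieve when the number of
moves and the depth of the game are given.

\begin{quote}
Fix $d\ge2$ and $k\ge3$. Consider the games in which the player moves
at most $d$ times in a play, has at most $k$ moves in a position, and
can keep her probability of losing down to $\ell$. The least
frequency of losses that a local rule can guarantee in these games is
of order $\ell^{1/d}$.
\end{quote}

This order is attained by a very simple valuation, which counts the
losses of each move. The obstacle to doing better is not slow
convergence. The opponent can play in such a way that the experience
gathered at a position, however long, contains no information about
which move is best there.

Later work on valuations in trees, such as \cite{lw} and \cite{px},
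extends the convergence results to other rules. \cite{js2} study the
equilibria that arise when moves are grouped, and \cite{sat} studies
learning with grouped moves in Markov decision problems. The
distortions found there come from pooling moves that are really
different. Transpositions have been studied in Monte Carlo tree
search by \cite{cbk}, \cite{scm} and \cite{ckk}. The last paper
stresses that each predecessor of a shared position sees only some of
the plays through it, and this is the fact that our opponent
exploits.

The closest negative results concern particular algorithms.
\cite{kl} use the same model of non-communicating learners at the
nodes, and construct a no-regret algorithm that fails in a tree with
simultaneous moves. \cite{ov} give counterexamples for Monte Carlo
learning with exploring starts. We know of no earlier result which
rules out all local rules, or finds what they can guarantee. In
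contrast, procedures that pass information between positions secure
the maxmin payoff in all the games considered here (\cite{bt},
\cite{twys}, \cite{llrz}). Our results show that passing such
information is necessary.

The opponent in our lower bounds is hostile and knows the rule, so
they say nothing about the case in which all players learn. We also
leave open whether a calendar can improve on $\ell^{1/d}$ when $k$ is
fixed. For $k=2$ we show only that the exponent is $(1+o(1))/d$.

\section{Preliminaries}

\subsection{Games and super games}
A game $G$ is a finite acyclic directed graph with a root $r$. Its
vertices are \emph{positions} and its arcs are \emph{moves}. Each
non-terminal position belongs to the learner (she), to the opponent
(he), or to nature, which moves with fixed probabilities. Each
terminal position gives the learner a payoff in $[0,1]$. Unfolding
the graph yields an ordinary game tree with perfect information; the
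graph merely says which nodes of this tree the learner regards as the
same.

The \emph{height} $h(n)$ of a position $n$ is the largest number of
the learner's positions on a path starting at $n$, including $n$. The
\emph{depth} of $G$ is $h(r)$. We denote by $\rho(n)$ the learner's
maxmin expected payoff from $n$, which is found by backward
induction. In a \emph{win-lose game} the terminal positions are \Win,
with payoff 1, and \Loss, with payoff 0. In such a game we write
$\lambda(n)=1-\rho(n)$, and call $\lambda(r)$ the \emph{risk} of $G$.

In the super game $G$ is played infinitely many times. A super
strategy of the opponent may depend on all the moves made so far,
including those of the current round. For a win-lose game let $L_t$
be the number of losses in the first $t$ rounds, and let
$$L=\limsup_{t\to\infty}L_t/t.$$
Thus $1-L$ is the lower limit of the average payoff, which is the
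criterion used by Jehiel and Samet.

\subsection{Valuations and local rules}
The \emph{record} of a position $n$ of the learner lists, in order,
for each past round in which $n$ was visited, the move made at $n$
and the payoff in that round. The \emph{dated record} contains also
the numbers of these rounds and the number of the current round.

\begin{definition}
A \emph{local rule} specifies for each position $n$ of the learner a
function from records of $n$ to probability distributions over the
moves at $n$. A \emph{dated local rule} does the same for dated
records.
\end{definition}

We write $\sigma_n$ for the distribution currently prescribed at $n$.
Different positions may use different functions, and there is no
limit on memory or computation. Thus any bandit algorithm may be
installed at each position.\footnote{This includes algorithms that
remember their own coin tosses, provided these are independent across
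positions. Take $\sigma_n$ to be the conditional distribution of the
next move given the record.} The myopic rule with memoryless revision
of Jehiel and Samet is local. So is their exploratory rule with
averaging revision, which we restate.

\begin{averaging}
The valuation of a move is the average payoff in the rounds in which
it was made, or an arbitrary initial value if there are none. With
probability $1-\delta$ the learner chooses uniformly among the
available moves of highest valuation. With probability $\delta$ she
explores, choosing uniformly among all the available moves.
\end{averaging}

A lower bound for all rules requires that the learner be uncertain
about the game. A \emph{family} is a finite set of win-lose games in
which she has the same positions, with the same names for her moves.
Her rule may be designed with full knowledge of the family.

\begin{definition}
A family \emph{forces $c$ with probability $1-\e$} against a class of
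rules if for every rule in the class there are a game in the family
and a super strategy of the opponent for which $P(L\ge c)\ge1-\e$.
\end{definition}

\section{Main results}

\subsection{The averaging rule}
Theorem 3 of \cite{js} is stated for trees without moves of
nature.\footnote{We follow the numbering of the arXiv version.} We
begin with a routine extension, which shows that nature is not by
itself the source of the difficulty.

\begin{prop}\label{tree}
Let $G$ be a tree of depth $d$. If the learner uses the
$\delta$-averaging rule, with $\delta>0$, then against any opponent
the lower limit of her average payoff is almost surely at least
$\rho(r)-d\delta$.
\end{prop}

One transposition is enough to destroy this conclusion.

\begin{example}\label{ex}
Let $0<\e<1/2$. In the game of Figure~\ref{fig} the learner moves at
$u$ and $s$, and the opponent at $r$ and $o$. The learner guarantees
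$1-\e$ by playing \emph{in} and \emph{safe}.

\begin{figure}[htb]
\begin{tikzpicture}[>=stealth]
\node (r) at (0,0) {$r$};
\node[draw,circle] (u) at (2,1.2) {$u$};
\node[draw,circle] (s) at (4,0) {$s$};
\node (o) at (6.5,0) {$o$};
\node (a) at (4,2.2) {$\e$};
\node (b) at (6.2,1.5) {$1-\e$};
\node (c) at (8,0.6) {$1$};
\node (d) at (8,-0.6) {$0$};
\draw[->] (r)--(u); \draw[->] (r)--(s);
\draw[->] (u)--node[above left]{\small out}(a);
\draw[->] (u)--node[above right]{\small in}(s);
\draw[->] (s)--node[above left]{\small safe}(b);
\draw[->] (s)--node[below]{\small risky}(o);
\draw[->] (o)--(c); \draw[->] (o)--(d);
\end{tikzpicture}
\caption{One transposition}\label{fig}
\end{figure}

The opponent goes to $u$ if \emph{risky} has been tried and its
valuation exceeds $1-\e/2$. Otherwise he goes directly to $s$. At $o$
he pays 0 if the play came through $u$, and 1 if it did not. The
punishments are thus charged to \emph{in}, which the learner
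abandons. She still explores it, but so rarely that a few gifts
maintain the reputation of \emph{risky}. We verify in
Section~\ref{s:avg} that for $0<\delta\le\e^2/2$ and any initial
valuation, the upper limit of her average payoff under the
$\delta$-averaging rule is almost surely below $2\e$.
\end{example}

\subsection{General local rules}
With moves of nature, no change of the rule repairs the guarantee.

\begin{theorem}\label{dated}
For every $0<\e<1$ there is a family of games of depth 2 and risk at
most $\e$ which forces $1-\e$ with probability $1-\e$ against dated
local rules.
\end{theorem}

We turn to games with a bounded number of moves. Let
$\mathcal G(d,k,\ell)$ be the class of win-lose games of depth at
most $d$ and risk at most $\ell$, in which the learner has at most
$k$ moves in each position.

\begin{theorem}\label{lower}
Let $d\ge2$, $k\ge3$, and $\ell,\e\in(0,1)$. There is a family in
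$\mathcal G(d,k,\ell)$ which forces
$$\frac1{10}\min\Big\{1,\ \frac{(k-1)^{(d-1)/2}}{d}\,\ell^{1/d}\Big\}$$
with probability $1-\e$ against local rules. For $k=2$ and $d\ge3$
the same holds with the bound $\ell^{1/d'}/(9d)$, where
$d'=d+1-\lceil\log_2d\rceil$.
\end{theorem}

Probability 1 cannot be claimed in these theorems. A learner who
draws one move at each position, and keeps it forever, plays
optimally with positive probability. On the other hand, the upper
limit in the definition of $L$ is not essential. When the game is
drawn uniformly from the family, the proofs give the same lower
bounds for the expectation of $L_t/t$, for every $t$.

The root of $\ell$ arises as follows. The game has $d$ levels. The
right move at a level leads to a lottery that ends in a win, except
with a probability of order $p$, in which case the play descends one
level. The risk is therefore of order $p^d$. Yet the opponent makes
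all the moves at a position lose with the same frequency, of order
$p$. He makes the right move look bad by punishing the wrong moves
that follow its lottery. He makes these wrong moves look good by
leading the learner to them along another route and letting her win.
This other route is opened by her mistakes at the top level. Thus her
ignorance at each level maintains her ignorance at the others.

The bound is matched by the next rule, which for a single bandit
problem is a form of the least failures rule of \cite{kelly}. It has
no parameters and no exploration.

\begin{fewest}
The valuation of a move is minus the number of lost rounds in which
it was made. The learner chooses uniformly among the available moves
of highest valuation.
\end{fewest}

\begin{theorem}\label{upper}
If the learner uses the fewest-losses rule in a game in
$\mathcal G(d,k,\ell)$, where $\ell\ge0$, then against any opponent,
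almost surely,
$$L\le d\,k^{(d+1)/2}\,\ell^{1/d}.$$
\end{theorem}

In particular $L=0$ when she has a winning strategy. The last two
theorems show how fragile this is. For fixed $k\ge3$, the largest
risk at which local rules can keep $L$ below $1/20$ is
$k^{-\Theta(d^2)}$. For instance, with three moves in a position and
thirty moves in a play, there are games of risk below $10^{-86}$
which force the loss of a tenth of the rounds.

\section{Proofs}

Like Jehiel and Samet, we use the strong law for martingale
differences (\cite{loeve}), in the following form.

\begin{stability}
If $X_1,X_2,\dots$ are uniformly bounded and adapted to a filtration
$(\mathcal F_t)$, then
$\frac1t\sum_{l=1}^t\big(X_l-E(X_l\mid\mathcal F_{l-1})\big)\to0$
almost surely.
\end{stability}

\subsection{The averaging rule}\label{s:avg}

\begin{proof}[Proof of Proposition \ref{tree}]
We show by backward induction that almost surely, if $n$ is visited
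infinitely often, then the average payoff in these visits has lower
limit at least $\rho(n)-\delta h(n)$. This is clear for terminal
positions. In a tree, the visits to the successors of $n$ partition
the visits to $n$. This gives the inductive step at the opponent's
positions and, with the law of large numbers, at nature's.

Let $n$ be a position of the learner which is visited infinitely
often, and put $c=\rho(n)-\delta(h(n)-1)$. We may assume $c>0$. Fix
$0<c'<c$. An optimal move at $n$ is almost surely made infinitely
often, so by the induction hypothesis its valuation eventually
exceeds $c'$. From then on, a move is made without exploring only if
its valuation exceeds $c'$.

Consider the first $N$ visits to $n$, of which $X_N$ are exploratory.
For each move take the last of these visits in which it was made
without exploring. Unless this visit is in the initial period, the
payoffs that followed the earlier uses of the move average more than
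$c'$. All its later uses are exploratory. Hence the total payoff is
at least $c'(N-X_N-C)$, where $C$ is finite and independent of $N$.
Since $X_N/N\to\delta$, the lower limit is at least
$c(1-\delta)\ge c-\delta$.
\end{proof}

\begin{proof}[Proof for Example \ref{ex}]
All statements hold almost surely. By exploration, both moves at $s$
are made infinitely often. The position $u$ is visited infinitely
often, for otherwise the valuation of \emph{risky} would tend to 1.
After the first trial, this valuation can fall only in a round that
it begins above $1-\e/2$, and its steps tend to 0. So from some time
on it exceeds $1-\e$, and \emph{safe} is chosen at $s$ with
probability $\delta/2$. The valuation of \emph{in} then tends to
$\delta(1-\e)/2<\e$. Hence from some time on \emph{in} is chosen at
$u$ with probability $\delta/2$.

It follows that each of the payoffs 0 and $1-\e$ has upper frequency
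at most $\delta/2$. Except possibly at the first trial of
\emph{risky}, the payoff 1 is given only when its valuation is at
most $1-\e/2$. So the number of 1's never exceeds $2/\e$ times the
number of 0's by more than one. The upper limit of the average payoff
is thus at most $\e+\delta/2+\delta/\e<2\e$.
\end{proof}

\subsection{Dated rules}
In both lower bounds each position $n$ of the learner has one
\emph{right} move $\theta_n$, and her other moves there are
\emph{wrong}. The family has one game for each vector
$\theta=(\theta_n)$. Given a rule, we define a super strategy of the
opponent for each $\theta$, and denote by $P_\theta$ and $E_\theta$
the resulting probability and expectation. As is usual in lower
bounds for bandits (see \cite{acfs}), we draw $\theta$ uniformly.
We write $P$ and $E$ for the averages over $\theta$.

\begin{proof}[Proof of Theorem \ref{dated}]
Let $\gamma=\e^2/3$, and choose integers $W\ge4/\gamma^2$ and
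$K\ge1+W/\gamma$. The learner's positions are $u_0,\dots,u_W$. There
are $k_i=K^{W+1-i}$ moves at $u_i$, the right one being $\theta_i$.
The opponent has the following choices.
\begin{itemize}
\item At the root: \Win, or any $u_i$.
\item After a wrong move: \Win\ or \Loss.
\item After the right move at $u_i$, $i\ge1$: \Win\ or $u_0$.
\item After the right move at $u_0$: \Win, or a lottery that gives
\Loss\ with probability $\gamma$ and \Win\ otherwise.
\end{itemize}
The depth is 2 and the risk is $\gamma$.

Fix a dated local rule. We define the opponent's play for all
$\theta$ together, by induction on the round $t$. Suppose that every
$P_\theta$ is defined on the first $t-1$ rounds. Let $H_i$ be the
dated record of $u_i$ before round $t$, let
$x_i=\sigma_{u_i}(\theta_i)$, and for $i\ge1$ let $F_i$ be the event
that $x_j\le1/W$ for all $0\le j<i$. Put
$$q_i^\theta(H)=P_\theta(F_i\mid H_i=H),\qquad
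\underline q{}_i^{\theta}(H)=\min_b q_i^{(\theta_{-i},b)}(H),$$
where $b$ ranges over the moves at $u_i$, and a probability
conditional on a null event is taken to be 1. Note that the function
$\underline q{}_i^\theta$ does not depend on $\theta_i$.

At the root the opponent goes to $u_i$, for $i\ge1$, with probability
$$z_i=\frac{1-\gamma}{W}\,1_{F_i}\,
\frac{\underline q{}_i^\theta(H_i)}{q_i^\theta(H_i)},$$
where $0/0=0$. Let $g=1-1/W$. After a wrong move at $u_i$ he chooses
\Loss\ with probability $g$. After the right move he continues to
$u_0$ with probability $g/(1-x_0)$, which is at most 1 on $F_i$, and
then chooses \Loss\ if and only if the move at $u_0$ is wrong. Here
and below, unassigned probability goes to \Win. Thus every move at
$u_i$ loses with probability $g$.

Among the indices $i\ge1$ for which $F_i$ holds, only the largest can
have $x_i>1/W$. Hence the probability $I$ of reaching $u_0$ in the
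way just described satisfies
$$I\le\sum_{i\ge1}z_ix_i\le2/W\le\gamma^2/2.$$
The opponent also goes from the root directly to $u_0$, with
probability $D=\gamma-I\ge\gamma/2$. This is possible since
$\sum z_i\le1-\gamma$. In that case, after the right move he chooses
the lottery with probability $\gamma/(2D)$, and after a wrong move he
chooses \Loss\ with probability $(\gamma^2/2-I)/D$.

\begin{claim}\label{blind}
For each $i$, the distribution of $H_i$ under $P_\theta$ does not
depend on $\theta_i$.
\end{claim}

Indeed, given any history, $u_0$ is visited with probability
$\gamma$, and each move made there then loses with probability
$\gamma/2$. For $i\ge1$, given $H_i$, the position $u_i$ is visited
with probability $(1-\gamma)\underline q{}_i^\theta(H_i)/W$, and each
move then loses with probability $g$. The distribution of the move is
a function of $H_i$. So the transition probabilities of the dated
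record do not depend on $\theta_i$, and the claim follows by
induction on $t$.

By the claim, $E(x_j)=1/k_j$. Markov's inequality gives
$P(F_i^c)\le\sum_{j<i}W/k_j$. Using the claim again,
$$E_\theta\big(1-\underline q{}_i^\theta(H_i)\big)
\le\sum_bE_\theta\big(1-q_i^{(\theta_{-i},b)}(H_i)\big)
=\sum_bP_{(\theta_{-i},b)}(F_i^c).$$
The average of the right-hand side over $\theta$ is
$k_iP(F_i^c)\le W/(K-1)\le\gamma$. Summing over the visits to
$u_1,\dots,u_W$, we find that under $P$ round $t$ is lost with
probability at least $(1-\gamma)^2g\ge1-3\gamma$.

By Fatou's lemma $E(1-L)\le3\gamma=\e^2$. So $E_\theta(1-L)\le\e^2$
for some $\theta$, and for this $\theta$ we have
$P_\theta(1-L>\e)\le\e$.
\end{proof}

\subsection{The lower bound for a bounded number of moves}
Theorem~\ref{lower} follows from one construction. Its parameters
have the following meaning in a typical round: $\mu_j$ is the
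probability of visiting level $j$, $a_j$ is the probability of
visiting it and losing, and $x_j$ is the probability that a move made
there is right.

\begin{lemma}\label{levels}
Let $d\ge2$. For $j=1,\dots,d$ let $k_j\ge2$ be an integer, and let
$a_j,\mu_j,p_j\in(0,1]$, with $\mu_d=1$. Writing $w_j=1-x_j$ and
$w_0=1$, suppose that the inequalities
\begin{gather}
a_{j+1}x_{j+1}\le a_jw_j\qquad(1\le j<d),\label{c1}\\
a_j<p_jw_{j-1}(\mu_j-a_j)\qquad(1\le j\le d),\label{c2}\\
\sum_{j<d}(a_j-a_{j+1}x_{j+1})<a_dw_d,\label{c3}\\
\sum_{j<d}\mu_j<(1-a_d)w_d\label{c4}
\end{gather}
hold when $x_j=1/k_j$ for all $j$. Then for every $0<\e<1$ there is a
family of games of depth $d$ and risk $\pi=p_1\cdots p_d$, in which
the learner has $k_j$ moves at each position of height $j$, and which
forces $(1-\e)a_d$ with probability $1-\e$ against local rules.
\end{lemma}

\begin{proof}
Multiplying each $a_j$ by $(1+\zeta)^{d-j}$, for a small $\zeta>0$,
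makes \eqref{c1} strict, preserves the other inequalities, and leaves
$a_d$ unchanged. We may therefore fix $\eta>0$ such that
\eqref{c1}--\eqref{c4} hold whenever $|x_j-1/k_j|\le\eta$ for all
$j$. Let
$$\kappa=\min_j\frac{\pi\mu_j}{2k_j},$$
and choose an integer $W\ge d/(4\kappa\eta^2\e^2)$.

\medskip\noindent{\bf The games.}
The learner's positions form $d$ levels. Level $j$ has $W$ positions,
with $k_j$ moves each. When the play \emph{enters} a level, the
opponent selects one of its positions. His other choices are as
follows.
\begin{itemize}
\item At the root: \Win; entering level $d$; or, for any $j$, an
\emph{access lottery}, which enters level $j$ with probability $\pi$
and gives \Win\ otherwise.
\item After a right move at level $j$: \Win, or \emph{lottery $j$}.
With probability $p_j$ this lottery enters level $j-1$ (or gives
\Loss, if $j=1$), and otherwise it gives \Win.
\item After a wrong move at level $j$: \Win, \Loss, or entering any
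lower level.
\end{itemize}
A position at level $j$ has height $j$ and $\lambda=p_1\cdots p_j$.
Hence the risk is $\pi$.

\medskip\noindent{\bf The opponent's super strategy.}
Fix a local rule and $\theta$. Whenever a level is entered, the
opponent selects a position uniformly. Before each round he computes
$$x_j=\frac1W\sum_{n\text{ at level }j}\sigma_n(\theta_n),
\qquad w_j=1-x_j.$$
Level $j$ is \emph{typical} if $|x_j-1/k_j|\le\eta$.

If all levels are typical, the round is \emph{ordinary}. We then set
$J=d$ and $s_j=1$ for all $j$. Otherwise it is a \emph{repair} round,
and $J$ is the lowest level that is not typical. We then set
$s_j=\pi/2$ for $j<J$, and $s_J=\pi/(2k_J)$. Levels above $J$ are not
visited. The purpose of a repair round is to move the records at
level $J$ forward without revealing anything.

An entry into level $j$ is \emph{indirect} if it comes from lottery
$j+1$, and \emph{direct} otherwise. The probabilities of the two
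kinds of entry will be
$$I_j=\frac{s_{j+1}a_{j+1}x_{j+1}}{w_j}\quad(j<J),\qquad I_J=0,
\qquad D_j=s_j\mu_j-I_j\quad(j\le J).$$
The opponent responds to the move at level $j$ as follows. Again,
unassigned probability goes to \Win.
\begin{itemize}
\item[(a)] After an indirect entry, he chooses \Loss\ if and only if
the move is wrong.
\item[(b)] After a direct entry and a right move, he chooses lottery
$j$ with probability $\alpha_j=s_ja_j/(D_jp_jw_{j-1})$.
\item[(c)] After a direct entry and a wrong move, he chooses \Loss\
with probability $\beta_j=(s_ja_j-I_j)/D_j$.
\end{itemize}
It remains to produce the direct entries. In a repair round he
chooses at the root the access lottery of level $j\le J$ with
probability $D_j/\pi$. In an ordinary round $D_d=1$, and he enters
level $d$ from the root. At this level, in an ordinary round, he uses
the following response instead of (c).
\begin{itemize}
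\item[(c$'$)] After a wrong move he enters level $j<d$ with
probability $D_j/w_d$, and chooses \Loss\ with probability $Y/w_d$,
where
$$Y=a_dw_d-\sum_{j<d}(a_j-a_{j+1}x_{j+1}).$$
\end{itemize}

\begin{claim}\label{feasible}
These prescriptions define probability distributions.
\end{claim}

First, $I_j\le s_ja_j$ for $j<J$. If level $j+1$ is typical this is
\eqref{c1}. If it is not, then $j+1=J$ and $s_Jx_J\le s_j/k_J$, and we
use \eqref{c1} with $1/k_J$ in place of $x_J$. Thus
$D_j\ge s_j(\mu_j-a_j)$ for all $j\le J$. Inequality \eqref{c2} holds
for $j\le J$, since it involves only $x_{j-1}$. It gives $D_j>0$,
$\alpha_j\le1$, and $0\le\beta_j\le1$. In a repair round,
$\sum_jD_j\le(\pi/2)\sum_j\mu_j\le\pi$ by \eqref{c4}. In an ordinary
round, $0\le Y\le a_dw_d$ by \eqref{c3} and \eqref{c1}, and so
$Y+\sum_{j<d}D_j\le w_d$ by \eqref{c4}. This proves the claim.

\begin{claim}\label{equal}
Let $n$ be a position at level $j\le J$ and $b$ a move at $n$. Given
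the previous rounds, the probability that $b$ is made at $n$ is
$s_j\mu_j\sigma_n(b)/W$. The probability that it is made and the
round is lost is $s_ja_j\sigma_n(b)/W$.
\end{claim}

Level $j$ is entered directly with probability $D_j$. For $j<J$ it is
entered indirectly with probability
$D_{j+1}x_{j+1}\alpha_{j+1}p_{j+1}=I_j$. This gives the first
statement. For the second, omit the common factor $\sigma_n(b)/W$. If
$b$ is right, the probability is $D_j\alpha_jp_jw_{j-1}=s_ja_j$. If
$b$ is wrong and (c$'$) does not apply, it is
$I_j+D_j\beta_j=s_ja_j$.

Finally, let $b$ be a wrong move at level $d$ in an ordinary round.
The probability of a direct entry into level $j<d$ followed by a loss
is
$$D_jx_j\alpha_jp_jw_{j-1}+D_jw_j\beta_j
=a_jx_j+(a_j-I_j)w_j=a_j-a_{j+1}x_{j+1}.$$
Summing over $j<d$ and adding $Y$, we see that a wrong move at level
$d$ followed by a loss has probability $a_dw_d$. All wrong moves at
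this level are treated alike, so each of them loses with conditional
probability $a_d$. This proves the claim.

\medskip\noindent{\bf Repair rounds are rare.}
Let $R_t$ be the number of repair rounds among the first $t$.

\begin{claim}\label{rare}
$E(R_t)\le\e^2t$ for every $t$.
\end{claim}

The \emph{log} of level $j$ is the sequence of triples (position,
move, payoff) in the visits to this level. It determines the records
of all the positions of the level. By Claim~\ref{equal}, given the
previous rounds and given that level $j$ is visited, the next triple
is distributed as follows. The position $n$ is uniform, the move is
drawn from $\sigma_n$, and independently of both the round is lost
with probability $a_j/\mu_j$. This distribution is determined by the
log, and does not depend on $\theta$.

For a finite sequence $\xi$ of triples, let $Q_j(\xi)$ be the product
of these transition probabilities along $\xi$. The numbers $Q_j(\xi)$
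sum to 1 over the sequences of any given length. Moreover,
\begin{equation}\label{dom}
P_\theta(\text{the log of level $j$ is $\xi$ at some time})
\le Q_j(\xi).
\end{equation}
This follows by induction on the length of $\xi$, by conditioning on
the round of the next visit. It is an inequality because there may be
no next visit.

For a fixed log $\xi$ and uniformly drawn $\theta$, the number $x_j$
is an average of $W$ independent variables in $[0,1]$, each with mean
$1/k_j$. By Chebyshev's inequality, the fraction of vectors $\theta$
for which $\xi$ makes level $j$ atypical is at most $1/(4W\eta^2)$.

Let $N_j$ count the rounds, among the first $t$, which begin with
level $j$ atypical and in which this level is visited. These rounds
begin with distinct logs, of length less than $t$. So by \eqref{dom},
$$E_\theta(N_j)\le\sum_{|\xi|<t}Q_j(\xi)\,
1\{\xi\text{ is atypical for }\theta\}.$$
Averaging over $\theta$ gives $E(N_j)\le t/(4W\eta^2)$. In a repair
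round the atypical level $J$ is visited with probability
$s_J\mu_J\ge\kappa$. Therefore
$$\kappa E(R_t)\le\sum_jE(N_j)\le\frac{dt}{4W\eta^2},$$
and the claim follows from the choice of $W$.

By Claim~\ref{rare} and Fatou's lemma, there is $\theta$ for which
$E_\theta(\liminf R_t/t)\le\e^2$. For this $\theta$,
$\liminf R_t/t\le\e$ with probability at least $1-\e$. By
Claim~\ref{equal}, an ordinary round is lost with conditional
probability $a_d$. The Stability Theorem yields
$L_t\ge a_d(t-R_t)-o(t)$ almost surely. Hence $L\ge(1-\e)a_d$ with
probability at least $1-\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $\e\le1/10$. Let $k\ge3$. We apply Lemma~\ref{levels}
with $k_j=k$ and
$$g=\frac19\min\Big\{1,\ \frac{(k-1)^{(d-1)/2}}d\,\ell^{1/d}\Big\},
\qquad a_j=g(k-1)^{j-d},$$
$$\mu_j=3a_j+\frac1{4d}\quad(j<d),\qquad p_j=\min\{1,6da_j\}.$$
At $x_j=1/k$ we have $w_j\ge2/3$. Also $\sum_{j<d}a_j<g\le1/9$.
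Condition \eqref{c1} holds with equality. Condition \eqref{c2} holds,
for either value of $p_j$, because $\mu_j-a_j\ge2a_j+1/(4d)$ for all
$j\le d$. The left-hand side of \eqref{c3} is
$\sum_{j<d}a_j/k<g/3$. For \eqref{c4},
$$\sum_{j<d}\mu_j<3g+\frac14\le\frac7{12}<\frac{16}{27}
\le(1-g)w_d.$$
The risk is at most $(6dg)^d(k-1)^{-d(d-1)/2}\le\ell$, and the family
forces $9g/10$, as required.

Now let $k=2$ and $d\ge3$. Put $q=\lceil\log_2d\rceil$ and $K=2^q$,
so that $K\ge4$ and $2\le d'<K$. We apply the lemma with $d'$ levels,
$k_{d'}=K$, and $k_j=2$ for $j<d'$. Let
$a_{d'}=g=\ell^{1/d'}/(8d)\le1/24$. For $j<d'$ let $a_j=2g/K$ and
$\mu_j=3a_j+1/(4d)$. For all $j$ let $p_j=\min\{1,8da_j\}$.

Again \eqref{c1} holds with equality, and \eqref{c2} holds as before,
now with $w_j\ge1/2$. Condition \eqref{c3} reads
$(d'-1)g/K<(K-1)g/K$. The left-hand side of \eqref{c4} is less than
$6g+1/4\le1/2$, and its right-hand side is at least $23/32$. The risk
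is at most $(8dg)^{d'}=\ell$, and the family forces
$9g/10\ge\ell^{1/d'}/(9d)$.

Finally, replace each position of the top level by a complete binary
tree of positions of the learner, of depth $q$, whose $K$ exits are
the original moves. The depth of the game becomes $d'-1+q=d$, and the
risk is unchanged. The record of the original position determines the
records of all the positions that replace it. So a local rule for the
new family induces one for the old family, with the same distribution
of payoffs, and the bound carries over.
\end{proof}

\subsection{The fewest-losses rule}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume $k^{(d+1)/2}\ell^{1/d}<1$. Fix $y$ strictly between
these two numbers. Let
$$q_j=y/k^{d-j+1},\qquad\lambda_j=q_1\cdots q_j,\qquad\lambda_0=1.$$
The numbers $\lambda_j$ decrease, and
$\lambda_d=y^dk^{-d(d+1)/2}>\ell$.

At each position of the learner fix an optimal move. Call it right,
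and the other moves wrong. Call a position $n$ of the learner
\emph{sound} if $h(n)=d$ or $\lambda(n)\le\lambda_{h(n)}$. Note that
the heights of her positions strictly decrease along a play.

For $j<d$, a \emph{$j$-trial} starts immediately after a right move
at a sound position of height $j$. A \emph{$d$-trial} starts at the
root in every round. Thus a round contains at most one $j$-trial, and
it starts at a position with $\lambda\le\lambda_j$. A $j$-trial
\emph{fails} if from its start the play reaches a position with
$\lambda\ge\lambda_{j-1}$ without a wrong move on the way.

Follow the value of $\lambda$ along the play from the start of the
trial, replacing it by 0 once a wrong move is made. Whatever the
opponent does, this is a nonnegative supermartingale. By optional
stopping, the trial fails with conditional probability at most
$\lambda_j/\lambda_{j-1}=q_j$. Let $U_j$ be the number of failed
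$j$-trials in the first $t$ rounds. By the Stability Theorem,
$U_j\le q_jt+o(t)$ almost surely.

Suppose a round is lost although its $j$-trial does not fail. Since
$\lambda(\text{\Loss})=1$, a wrong move is made after the trial
starts. The first such move is made at a position $n$ with
$\lambda(n)<\lambda_{j-1}$. Either $h(n)<j$ or $h(n)=j=d$, and in
both cases $n$ is sound.

Let $B_j$ be the number of lost rounds, among the first $t$, with a
wrong move at a sound position of height $j$. Let $A_j$ be the
corresponding number for right moves, and put $S_j=B_1+\dots+B_j$,
with $S_0=0$. In a round counted in $A_j$, any wrong move that
follows the start of the $j$-trial is at a height below $j$. The
previous paragraph therefore gives
$$A_j\le U_j+S_{j-1},\qquad L_t\le U_d+S_d.$$

We now use the rule. Only a move with the fewest losses can incur
another, so the numbers of losses of two moves at the same position
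never differ by more than one. Summing over the sound positions of
height $j$, we get $B_j\le(k-1)A_j+O(1)$, where the constant depends
only on the game. Hence
$$S_j\le kS_{j-1}+(k-1)U_j+O(1),$$
and consequently, almost surely,
$$L_t\le\sum_{j=1}^dk^{d-j+1}U_j+O(1)\le dyt+o(t).$$
Letting $y$ decrease to $k^{(d+1)/2}\ell^{1/d}$ completes the proof.
\end{proof}

\end{document}
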